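# The Expected-Projection Method: Sharp Fluctuation Bounds for Bounded Orbits and Applications to Linear Operator Inequalities and Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a measurable family of closed convex sets with an integrable selector in a separable Hilbert space, Butnariu [7] proved that the expected-projection method (EPM) converges weakly exactly when the expected projection operator has a fixed point. Under the same hypotheses we show that this convergence obeys a bound independent of the sets, the measure and the dimension. If a fixed point exists and $D$ is the diameter of the generated sequence, then a linear functional of norm one changes by a total of at most $\sqrt{2N-1}\,D$ over any $N$ nonoverlapping time intervals. Hence it has at most $2D^2/\varepsilon^2$ jumps of size $\varepsilon$, and finite $r$-variation for every $r>2$. In infinite dimension the constant $\sqrt{2N-1}$ is optimal for each $N$, and the $2$-variation can be infinite. We also determine the limit of the largest total change divided by $\sqrt N$, and obtain from it a necessary and sufficient condition for strong convergence.

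Keywords: Metric projection, Stochastic convex feasibility problem, Weak convergence, Self-contracted sequence, Jump inequality, Variation.

Classification: 47J25, 52A41, 90C25

## 1 Introduction

**1.1** This paper concerns a quantitative form of the convergence problem for the expected-projection method. Throughout, $(\Omega,\mathcal A,\mu)$ is a complete probability space and $H$ is a real separable Hilbert space. The mapping $\omega\to Q_\omega\subseteq H$ is measurable, has nonempty closed convex values, and has a Bochner integrable selector $\phi$. With $P_\omega$ denoting the metric projection onto $Q_\omega$, the *expected projection operator* of Butnariu and Flåm [8] and its *EPM sequences* are given by

$$\mathbf P(x)=\int_\Omega P_\omega(x)\,d\mu(\omega),\qquad x^{k+1}=\mathbf P(x^k),\quad x^0\in H. \tag{1}$$

The sets need not have an almost common point, that is, a point belonging to almost all of them. We consider the following problem.

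(FP): Suppose that $\mathbf P$ has a fixed point, and let $u\in H$. Can the number of times that $\langle u,x^k\rangle$ changes by at least $\varepsilon$ be bounded in terms of $\varepsilon$, $\|u\|$ and the distance from $x^0$ to $Fix(\mathbf P)$ alone? If so, what is the right order of the bound?

**1.2** Butnariu [7, Theorem 2.2] proved that the EPM sequences converge weakly if and only if $Fix(\mathbf P)\ne\emptyset$, and that their limits are fixed points. When $Q$ has a square-integrable selector, he identified the fixed points with the minimizers of the mean squared distance to the sets.

Two obvious ways of strengthening this conclusion fail. Strong convergence can fail even for two sets, as Bauschke, Matoušková and Reich [4] deduced from Hundal's example [13]. Nor is there a rate of convergence independent of the data, as two lines meeting at a small angle show. For martingales and ergodic averages, where uniform rates are also unavailable, their place is taken by bounds on jumps and on variation (Lépingle [15], Bourgain [6], Avigad and Rute [1]). Problem (FP) asks for such bounds for the nonlinear iteration (1).

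The closest earlier results need finite dimension or compactness. Böhm and Daniilidis [5, Proposition 4.4] showed that averaged projections onto finitely many convex sets in $\mathbf R^n$ generate *self-contracted* sequences (see (9) below). Gupta, Balakrishnan and Ramdas [12] did the same for gradient descent. By a theorem of Daniilidis, David, Durand-Cartagena and Lemenant [10], which develops an idea of Manselli and Pucci [16], such a sequence has length at most $C_n$ times its diameter. The constants $C_n$ in these works grow at least exponentially with $n$, and by [4] no length bound holds in infinite dimension. The quantitative results for Fejér monotone sequences of Kohlenbach, Leuştean and Nicolae [14], and the stochastic fluctuation bounds of Neri, Pischke and Powell [17], assume compactness. We know of no earlier answer to (FP).

**1.3** Theorem 2.2 solves (FP) without adding any hypothesis to those of [7]. Over $N$ nonoverlapping time intervals, a functional of norm one changes by a total of at most $\sqrt{2N-1}$ times the diameter of the sequence. The same holds in norm for operators of Hilbert–Schmidt norm one. Weak convergence is an immediate consequence. In infinite dimension the constant, the resulting range $r>2$ of variation exponents, and the class of operators are all optimal. The theorem also gives an exact formula linking the fluctuations to $\lim_k\|x^k-x^*\|$, where $x^*$ is the weak limit. Finally, it describes the limits variationally without square integrability.

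The main new step is Lemma 2.5, which says that the increments of a self-contracted sequence are almost orthogonal on average. Section 3 treats relaxed iterations, linear operator inequalities and convex programming. In $\mathbf R^n$ the bound on the number of jumps in norm is linear in $n$.

## 2 The fluctuation theorem

**2.1** We first fix notation and collect the properties of $\mathbf P$ that we need. An *$N$-system* is a choice of integers

$$0\le s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N .$$

The corresponding *increments* of a sequence $\{x^k\}$ are $d_j=x^{t_j}-x^{s_j}$. Put

$$D=\sup_{k,m}\|x^k-x^m\|,\qquad V_N=\sup\sum_{j=1}^N|\langle u,d_j\rangle|,$$

where the second supremum is over all $N$-systems and all $u$ with $\|u\|\le1$. Thus $V_1=D$. The *number of $\varepsilon$-jumps* of a sequence in a normed space is the supremum of those $N$ for which some $N$-system has all its increments of norm at least $\varepsilon$.

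The mean squared distance to the sets may be identically infinite. We therefore normalize it, as is customary for barycenters of measures having only a first moment:

$$F(x)=\frac12\int_\Omega\left[d^2(x,Q_\omega)-d^2(0,Q_\omega)\right]d\mu(\omega). \tag{2}$$

If $Q$ has a square-integrable selector, then $2F$ differs from the mean squared distance by a constant. The inequalities below are the standard ones for a gradient step (cf. [5, Lemma 3.5]).

**Lemma.** *The operator $\mathbf P$ is firmly nonexpansive. The function $F$ is finite, convex, weakly lower semicontinuous and differentiable, with $\nabla F=I-\mathbf P$. In particular, $Fix(\mathbf P)=Arg\min(F)$. For all $x,y\in H$,*

$$0\le F(y)-F(x)-\langle x-\mathbf P(x),y-x\rangle\le\tfrac12\|y-x\|^2, \tag{3}$$

$$\|\mathbf P(x)-y\|^2\le\|x-y\|^2+2\left[F(y)-F(\mathbf P(x))\right]. \tag{4}$$

**Proof.** Firm nonexpansiveness of projections and Jensen's inequality give

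$$\langle\mathbf P(x)-\mathbf P(y),x-y\rangle\ge\int_\Omega\|P_\omega x-P_\omega y\|^2d\mu(\omega)\ge\|\mathbf P(x)-\mathbf P(y)\|^2 .$$

The integrand in (2) is measurable and has modulus at most $\|x\|(2\|\phi(\omega)\|+\|x\|)$, so $F$ is finite.

Fix $\omega$ and put $a=x-P_\omega x$, $b=y-P_\omega y$. Since $\langle a,P_\omega x-P_\omega y\rangle\ge0$,

$$\|b\|^2\ge\|a\|^2+2\langle a,b-a\rangle\ge\|a\|^2+2\langle a,y-x\rangle .$$

On the other hand,

$$\|b\|^2\le\|y-P_\omega x\|^2=\|a\|^2+2\langle a,y-x\rangle+\|y-x\|^2 .$$

Subtracting $\|a\|^2$ and integrating yields (3). By (3), $F$ is a supremum of continuous affine functions and has gradient $I-\mathbf P$.

Finally, let $g=x-\mathbf P(x)$. By (3), $F(\mathbf P(x))\le F(x)-\frac12\|g\|^2$ and $F(y)\ge F(x)+\langle g,y-x\rangle$. Hence

$$2[F(y)-F(\mathbf P(x))]\ge2\langle g,y-x\rangle+\|g\|^2=\|y-\mathbf P(x)\|^2-\|y-x\|^2 .\qquad\square$$

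**2.2** The following result solves (FP).

**Theorem.**

(A) *These four conditions are equivalent:*

(A1) $Fix(\mathbf P)\neq\emptyset$;

(A2) *Some EPM sequence has a bounded subsequence;*

(A3) *Every EPM sequence satisfies* $\sup_N V_N/\sqrt N<\infty$;

(A4) *Every EPM sequence converges weakly.*

(B) *Suppose that $Fix(\mathbf P)\ne\emptyset$. Let $\{x^k\}$ be an EPM sequence and $R=d(x^0,Fix(\mathbf P))$. Its weak limit $x^*$ belongs to $Fix(\mathbf P)=Arg\min(F)$, and $R\le D\le2R$. For every Hilbert–Schmidt operator $S$ from $H$ to a Hilbert space and every $N$-system,*

$$\sum_{j=1}^N\|S(x^{t_j}-x^{s_j})\|\le\sqrt{2N-1}\;D\,\|S\|_{HS}. \tag{5}$$

*In particular,*

$$V_N\le\sqrt{2N-1}\;D. \tag{6}$$

(C) *Under the assumptions of* (B), *both limits below exist and*

$$\lim_{N\to\infty}\frac{V_N}{\sqrt N}=2\lim_{k\to\infty}\|x^k-x^*\|. \tag{7}$$

*Thus $\{x^k\}$ converges strongly if and only if $V_N=o(\sqrt N)$.*

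(D) *If $H$ is infinite dimensional, then* (B) *is optimal in the following respects.*

(D1) *There is a countable family of closed half-spaces with a common point, with positive weights, for which some EPM sequence, some unit vector $u$ and some integers $k_1<k_2<\cdots$ satisfy*

$$|\langle u,x^{k_{j+1}}-x^{k_j}\rangle|\ge\frac1{3\sqrt j},\qquad j\ge1 .$$

(D2) *For no $N$ can $\sqrt{2N-1}$ in* (6) *be replaced by a smaller number valid for all families in $H$.*

(D3) *Let $S$ be a bounded linear operator from $H$ to a Hilbert space. Suppose that $\sum_{j=1}^N\|Sd_j\|\le C\sqrt N\,D$, with one constant $C$, for all bounded EPM sequences of all families in $H$, all $N$ and all $N$-systems. Then $S$ is Hilbert–Schmidt.*

**2.3** The equivalence of (A1) and (A4) is Butnariu's, and their equivalence with (A2) also follows from Baillon, Bruck and Reich [3]. Neither result is used in our proof. Before giving it, we record three remarks.

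(j) If $N$ increments of $\{Sx^k\}$ have norm at least $\varepsilon$, then (5) gives $N\varepsilon\le\sqrt{2N}D\|S\|_{HS}$. So, under the assumptions of (B), the number of $\varepsilon$-jumps of $\{Sx^k\}$ is at most

$$\frac{2D^2\|S\|_{HS}^2}{\varepsilon^2}\le\frac{8R^2\|S\|_{HS}^2}{\varepsilon^2}. \tag{8}$$

For $S=\langle u,\cdot\rangle$ we have $\|S\|_{HS}=\|u\|$, and (8) answers (FP). By (D1), the order $\varepsilon^{-2}$ is attained, as $\varepsilon\to0$, by a single sequence and a single functional.

(jj) Applying (5) to the $j$ largest of the numbers $\|Sd_1\|,\dots,\|Sd_N\|$ shows that the $j$-th largest is at most $\sqrt{2/j}\,D\|S\|_{HS}$. For $r>2$, every system therefore satisfies

$$\sum_j\|Sd_j\|^r\le\left(\sqrt2\,D\|S\|_{HS}\right)^r\sum_{j=1}^\infty j^{-r/2}<\infty .$$

In other words, $\{Sx^k\}$ has finite $r$-variation. By (D1), this can fail for $r=2$.

(jjj) Firm nonexpansiveness, on which the proof in [7] rests, does not imply any bound like (8). For $\theta>0$ the map $z\to z/(1+i\theta)$ of the complex plane is firmly nonexpansive. The orbit of $1$ has modulus at least $e^{-1/2}$ during its first $\theta^{-2}$ steps. For small $\theta$ it circles the origin about $1/(2\pi\theta)$ times during these steps.

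**2.4** The proof begins with the consequences of (4). Taking $y=x$ shows that $F(x^k)$ is nonincreasing. Taking $x=x^k$ and $y=x^m$ then shows that every EPM sequence is self-contracted:

$$\|x^{k+1}-x^m\|\le\|x^k-x^m\|,\qquad k<m. \tag{9}$$

This is the argument of [5]. In the same way, $\|x^k-z\|$ is nonincreasing for each $z\in Fix(\mathbf P)$. Hence (A1) implies $D\le2R$.

Summing (4) along the sequence gives

$$2k\,[F(x^k)-F(y)]\le\|x^0-y\|^2,\qquad y\in H .$$

By weak lower semicontinuity, the weak limit of any weakly convergent subsequence minimizes $F$, and so belongs to $Fix(\mathbf P)$. This proves (A2)$\Rightarrow$(A1). It also shows that a weak limit $x^*$ of $\{x^k\}$ satisfies $R\le\|x^0-x^*\|\le D$. The implication (A4)$\Rightarrow$(A2) holds because weakly convergent sequences are bounded.

**2.5** The next lemma is the basis of all our upper bounds. The numbers $\beta_k$ will be zero except in Section 3.1.

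**Lemma.** *Let $\{x^k\}$ be any sequence in $H$ with finite diameter $D$. Suppose that*

$$\|x^{k+1}-x^m\|^2\le\|x^k-x^m\|^2+\beta_k,\qquad k<m,$$

*where $\beta_k\ge0$ and $M:=D^2+\sum_k\beta_k<\infty$. Then, for every $N$-system,*

$$\sum_{i,j=1}^N|\langle d_i,d_j\rangle|\le(2N-1)M. \tag{10}$$

*Moreover, for every Hilbert–Schmidt operator $S$,*

$$\sum_{j=1}^N\|Sd_j\|\le\sqrt{(2N-1)M}\;\|S\|_{HS}. \tag{11}$$

**Proof.** For $k<m$ put

$$\alpha(k,m)=\|x^k-x^m\|^2-\|x^{k+1}-x^m\|^2+\beta_k\ge0 .$$

By telescoping, $\sum_{k<m}\alpha(k,m)\le M$. For $m\ge t_i$ put

$$a_i(m)=\sum_{s_i\le k<t_i}\alpha(k,m)\ge0 .$$

The ranges of summation are disjoint for different $i$, so

$$\sum_{i:\;t_i\le m}a_i(m)\le M\qquad\text{for every }m. \tag{12}$$

Telescoping again,

$$a_i(m)=2\langle d_i,x^m\rangle+\|x^{s_i}\|^2-\|x^{t_i}\|^2+\sum_{s_i\le k<t_i}\beta_k ,$$

and only the first term depends on $m$. If $i<j$, then both $s_j$ and $t_j$ are at least $t_i$. Therefore

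$$2|\langle d_i,d_j\rangle|=|a_i(t_j)-a_i(s_j)|\le a_i(t_j)+a_i(s_j).$$

Also $\|d_j\|^2\le a_j(t_j)$. It follows that

$$\|d_j\|^2+2\sum_{i<j}|\langle d_i,d_j\rangle|\le\sum_{i\le j}a_i(t_j)+\sum_{i<j}a_i(s_j).$$

By (12), the right side is at most $2M$, and at most $M$ when $j=1$. Summing over $j$ gives (10).

To prove (11), choose vectors $\theta_j$ of norm at most one with $\langle Sd_j,\theta_j\rangle=\|Sd_j\|$. Let $\{e_n\}$ be an orthonormal basis of $H$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\sum_j\|Sd_j\|=\sum_n\Big\langle Se_n,\sum_j\langle d_j,e_n\rangle\theta_j\Big\rangle\le\|S\|_{HS}\Big(\sum_{i,j}\langle d_i,d_j\rangle\langle\theta_i,\theta_j\rangle\Big)^{1/2}.$$

Now apply (10). $\square$

**2.6** Assume (A1). By Section 2.4, Lemma 2.5 applies to every EPM sequence with $\beta_k=0$. This gives (5), (6) and (A3).

Next assume (A3). Each EPM sequence is then bounded, because $D=V_1$. Suppose that $\{\langle u,x^k\rangle\}$ is not a Cauchy sequence for some unit vector $u$. Then it has infinitely many $\varepsilon$-jumps for some $\varepsilon>0$, so $V_N\ge N\varepsilon$ for all $N$. This contradicts (A3). Hence (A4) holds. Together with Section 2.4, this proves (A) and (B).

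**2.7** We turn to (C). The limit $\rho=\lim_k\|x^k-x^*\|$ exists because the distances are nonincreasing. Let $D^{(p)}$ and $V_N^{(p)}$ be the quantities $D$ and $V_N$ for the tail $\{x^k\}_{k\ge p}$, which is itself an EPM sequence.

**Lemma.** *Under the assumptions of* (B),

$$V_N^{(p)}\ge\sqrt{4N-2}\;\rho\quad\text{for all }N,p,\qquad\text{and}\qquad\lim_{p\to\infty}D^{(p)}=\sqrt2\,\rho .$$

**Proof.** The vectors $w^k=x^k-x^*$ converge weakly to zero and have norm at least $\rho$. Given $\eta>0$, choose successively $p\le k_0<\dots<k_N$ such that $|\langle w^{k_i},w^{k_j}\rangle|\le\eta$ for $i\ne j$. The vector

$$v=\sum_{j=1}^N(-1)^j(x^{k_j}-x^{k_{j-1}})$$

is a linear combination of $w^{k_0},\dots,w^{k_N}$ whose coefficients have moduli $1,2,\dots,2,1$. Thus $\|v\|^2\ge(4N-2)\rho^2-4N^2\eta$. Since $V_N^{(p)}\ge\|v\|$ and $\eta$ is arbitrary, the first assertion follows. For $N=1$ it reads $D^{(p)}\ge\sqrt2\rho$.

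For the reverse bound, fix $i$. If $i\le p\le k<m$, then (9) gives $\|x^k-x^m\|\le\|x^i-x^m\|$. Hence $D^{(p)}\le\sup_{m>p}\|x^i-x^m\|$. By weak convergence,

$$\lim_{m\to\infty}\|x^i-x^m\|^2=\|w^i\|^2+\rho^2 .$$

So $\limsup_p\,(D^{(p)})^2\le\|w^i\|^2+\rho^2$. Now let $i\to\infty$. $\square$

The lemma gives $\liminf_N V_N/\sqrt N\ge2\rho$. In any $N$-system, at most $p$ of the intervals have $s_j<p$. Applying (6) to the tail for the remaining intervals, we obtain

$$V_N\le pD+\sqrt{2N}\,D^{(p)} .$$

Divide by $\sqrt N$, let $N\to\infty$, and then let $p\to\infty$. This gives $\limsup_N V_N/\sqrt N\le2\rho$ and proves (C).

**2.8** For (D) we must steer an EPM sequence near prescribed points. The devices of widely separated time scales and of rotation by many small projections come from the counterexamples of Baillon [2] and Hundal [13]. A related realization result for smooth curves is due to Durand-Cartagena and Lemenant [11]. Here we need approximation errors that tend to zero as fast as we please.

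**Lemma.** *Let $\{z^i\}_{i\ge0}$ be a bounded sequence in $H$ such that*

$$\kappa_i:=\inf_{m\ge i+2}\langle z^{i+1}-z^i,z^m-z^{i+1}\rangle>0,\qquad i\ge0, \tag{13}$$

*and let $\delta_i>0$. There are a countable family of closed half-spaces with a common point, positive weights of sum one, and integers $k_0<k_1<\cdots$ such that the EPM sequence starting at $z^0$ satisfies $\|x^{k_i}-z^i\|\le\delta_i$ for all $i$.*

**Proof.** Let $z$ be a weak accumulation point of $\{z^i\}$. Let $B$ be the closed ball with center $z$ and radius $r=\sup_i\|z^i-z\|$. Decreasing $\delta_i$ if necessary, assume that $r\delta_i<\kappa_i$.

We shall choose half-spaces $Q_l$, with projections $P_l$, and weights $\mu_l>0$ such that

$$z^m\in Q_l\ \text{ for }m>l,\qquad\mu_0\le\tfrac14,\qquad\mu_{l+1}\le\tfrac12\mu_l .$$

Each $Q_l$ then contains $z$. For $0\le i\le\infty$ put

$$T_i=I-\sum_{0\le l<i}\mu_l(I-P_l).$$

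These operators are nonexpansive, fix $z$, and map $B$ into itself. Since $\|x-P_lx\|\le r$ on $B$, induction on $k$ gives

$$\|T_{i'}^kz^0-T_i^kz^0\|\le2kr\mu_i,\qquad i<i'\le\infty. \tag{14}$$

For finite $i$, the operator $T_i$ is the expected projection operator of the family $Q_0,\dots,Q_{i-1},H$. By Lemma 2.1 its fixed point set is $\bigcap_{l<i}Q_l$. The orbit $\{T_i^kz^0\}_k$ lies in a finite dimensional affine subspace. By (A) and (B), it converges in norm to a point $q^i\in\bigcap_{l<i}Q_l$.

Suppose that $Q_l$ and $\mu_l$ have been chosen for $l<i$ and that

$$\|q^i-z^i\|\le\delta_i/2. \tag{15}$$

This holds for $i=0$, since $q^0=z^0$. For $m\ge i+2$,

$$\langle z^{i+1}-q^i,z^m-z^{i+1}\rangle\ge\kappa_i-r\delta_i>0 .$$

Thus $q^i\ne z^{i+1}$, and the half-space

$$Q_i=\{x\in H;\ \langle z^{i+1}-q^i,x-z^{i+1}\rangle\ge0\}$$

contains $z^m$ for all $m>i$. The segment $[q^i,z^{i+1}]$ lies in every $Q_l$ with $l<i$, and $P_i$ maps it to $z^{i+1}$. Hence, for any admissible $\mu_i$,

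$$T_{i+1}^kq^i=z^{i+1}+(1-\mu_i)^k(q^i-z^{i+1})\to z^{i+1}. \tag{16}$$

Let $\eta=\frac14\min(\delta_i,\delta_{i+1})$. Choose $k_i$, larger than its predecessors, with $\|T_i^{k_i}z^0-q^i\|\le\eta$. Then choose an admissible $\mu_i$ with $2k_ir\mu_i\le\eta$. By (14), whatever the later choices are,

$$\|T_{i'}^{k_i}z^0-q^i\|\le2\eta,\qquad i<i'\le\infty. \tag{17}$$

For $i'=i+1$, this together with (16) and the nonexpansiveness of $T_{i+1}$ yields $\|q^{i+1}-z^{i+1}\|\le2\eta\le\delta_{i+1}/2$. This completes the induction. For $i'=\infty$, (15) and (17) give $\|T_\infty^{k_i}z^0-z^i\|\le\delta_i$.

Finally, add one closed half-space containing $B$ and give it the weight $1-\sum_l\mu_l$. The expected projection operator of the resulting family coincides with $T_\infty$ on $B$. $\square$

**2.9** We now prove (D1). Choose an orthonormal family consisting of vectors $u,w$ and $e_j,f_j,h_j$, $j\ge1$. Put

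$$c_j=\frac{(-1)^j}{3\sqrt j},\qquad y^j=\frac{f_1+\dots+f_j}{\sqrt j}+\sqrt{1-c_j^2}\;e_j+c_ju,\qquad b_j=y^{j+1}-y^j .$$

All the $y^j$ have norm $\sqrt2$. We claim that

$$\langle b_j,y^m\rangle\ge0,\qquad m>j. \tag{18}$$

For $m=j+1$ this is the Cauchy–Schwarz inequality. For $m>j+1$,

$$\langle b_j,y^m\rangle=\frac{\sqrt{j+1}-\sqrt j}{\sqrt m}+(c_{j+1}-c_j)c_m\ge\frac1{3\sqrt{jm}}-\frac2{9\sqrt{jm}}>0 .$$

Let $o_j=\frac12(y^j+y^{j+1})$, so that $\langle b_j,o_j\rangle=0$. Join $y^j$ to $y^{j+1}$ by the half-circle

$$\gamma_j(\theta)=o_j-\tfrac12(\cos\theta)\,b_j+\tfrac12(\sin\theta)\,\|b_j\|\,h_j,\qquad0\le\theta\le\pi ,$$

whose radius is at most $\sqrt2$. Consider a chord from $p=\gamma_j(\theta)$ to $p'=\gamma_j(\theta')$, where $\theta<\theta'$. If $y=\gamma_j(\theta'')$ with $\theta''>\theta'$, the angle between $p'-p$ and $y-p'$ is $(\theta''-\theta)/2\le\pi/2$. So

$$\langle p'-p,y-p'\rangle\ge0. \tag{19}$$

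If instead $y$ lies on $\gamma_l$ with $l>j$, then $y$ is a convex combination of $y^l$ and $y^{l+1}$ plus a multiple of $h_l$. Thus $y-o_j$ is orthogonal to $h_j$, and $\langle b_j,y-o_j\rangle\ge0$ by (18). Since $\|p-o_j\|=\|p'-o_j\|$, we get

$$\langle p'-p,y-p'\rangle=\tfrac12(\cos\theta-\cos\theta')\langle b_j,y-o_j\rangle-\tfrac12\|p'-p\|^2\ge-\tfrac12\|p'-p\|^2. \tag{20}$$

A slow motion along $w$ compensates for the negative term. Let $n_j=10\cdot4^j$. The *$j$-th group* consists of the points

$$\gamma_j(\pi l/n_j)+2^{-j}\left(l/n_j-4\right)w,\qquad l=0,1,\dots,n_j .$$

List the groups one after another to form a bounded sequence $\{z^i\}$. Its $w$-coordinate is strictly increasing, and the step from the end of group $j$ to the start of group $j+1$ is exactly $2^{-j}w$. For such a step, (13) is immediate.

For a step inside group $j$, split the inner product in (13) into its $w$-part and the remainder. If $z^m$ is in the same group, the $w$-part is at least $(2^{-j}/n_j)^2$ and the remainder is nonnegative by (19). If $z^m$ is in a later group, the $w$-part is at least $4^{-j}/n_j=10/n_j^2$. The chord has length at most $\sqrt2\pi/n_j$, so by (20) the remainder is at least $-\pi^2/n_j^2$. As $\pi^2<10$, condition (13) holds.

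Apply Lemma 2.8, with tolerance $1/(12\sqrt j)$ for the points of group $j$. Keep only the times that correspond to the first points of the groups, and relabel them $k_1<k_2<\cdots$. The first point of group $j$ has $u$-coordinate $c_j$. Therefore

$$|\langle u,x^{k_{j+1}}-x^{k_j}\rangle|\ge\frac1{3\sqrt j}+\frac1{3\sqrt{j+1}}-\frac1{6\sqrt j}\ge\frac1{3\sqrt j}.$$

**2.10** It remains to prove (D2) and (D3). The sequence of (D1) has $V_N\ge\sqrt N/3$, so $\rho>0$ by (C). By Lemma 2.7, its tails satisfy

$$\liminf_{p\to\infty}\frac{V_N^{(p)}}{D^{(p)}}\ge\sqrt{2N-1}.$$

This proves (D2).

Let $S$ be as in (D3), and let $L\subset H$ be a subspace whose dimension $N$ is a power of two. Choose an orthonormal basis $v_1,\dots,v_N$ of $L$ such that the vectors $Sv_n$ are mutually orthogonal. Put $\sigma^2=\sum_n\|Sv_n\|^2$. The rows of a Hadamard matrix provide another orthonormal basis $\theta_j=N^{-1/2}\sum_n\pm v_n$ of $L$, for which $\|S\theta_j\|=\sigma/\sqrt N$.

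For the sequence of (D1), take an $N$-system whose $2N$ endpoints are large and widely separated, as in Lemma 2.7. The Gram matrix of the vectors $d_j/(\sqrt2\rho)$ can thus be made arbitrarily close to the identity. A unitary operator $U$ then maps these vectors arbitrarily close to the $\theta_j$. The sequence $\{Ux^k\}$ is an EPM sequence for the sets $UQ_\omega$ and has the same diameter $D$. The assumption of (D3) gives

$$\sqrt2\,\rho\,\sigma\sqrt N\le C\sqrt N\,D .$$

So the Hilbert–Schmidt norms $\sigma$ of the restrictions $S|_L$ are bounded independently of $L$, and $S$ is Hilbert–Schmidt. This finishes the proof of Theorem 2.2. $\square$

## 3 Applications of the EPM

**3.1** Simultaneous projection methods are often run with relaxation parameters; see Combettes [9] for the inconsistent case with finitely many sets. Over-relaxed sequences need not be self-contracted, but Lemma 2.5 still applies to them.

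**Corollary.** *Suppose that $Fix(\mathbf P)\neq\emptyset$. Let $1\le\lambda<2$, $0\le\lambda_k\le\lambda$ and*

$$x^{k+1}=x^k+\lambda_k(\mathbf P(x^k)-x^k).$$

*With $R=d(x^0,Fix(\mathbf P))$, every Hilbert–Schmidt operator $S$ and every $N$-system satisfy*

$$\sum_{j=1}^N\|Sd_j\|\le\sqrt{2N-1}\left(4+\frac{\lambda(\lambda-1)}{2-\lambda}\right)^{1/2}R\,\|S\|_{HS}.$$

**Proof.** Put $g^k=x^k-\mathbf P(x^k)$ and $\tau_k=\lambda_k(2-\lambda_k)\|g^k\|^2$. Let $z$ be the fixed point nearest to $x^0$. Firm nonexpansiveness gives $\langle g^k,x^k-z\rangle\ge\|g^k\|^2$, and hence

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\tau_k .$$

Thus $D\le2R$ and $\sum_k\tau_k\le R^2$.

By (3), $F(x^{k+1})\le F(x^k)-\tau_k/2$. For $m>k$, (3) then gives $\langle g^k,x^k-x^m\rangle\ge F(x^k)-F(x^m)\ge\tau_k/2$. Consequently,

$$\|x^{k+1}-x^m\|^2-\|x^k-x^m\|^2\le\lambda_k^2(\lambda_k-1)\|g^k\|^2\le\frac{\lambda(\lambda-1)}{2-\lambda}\,\tau_k .$$

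Apply Lemma 2.5 with $\beta_k$ equal to the last expression. $\square$

**3.2** *Linear operator inequalities in $L^2([0,1])$.* Let $\Omega=[0,1]$ with Lebesgue measure $\mu$, and let $H=L^2([0,1])$. Let $T$ be the integral operator with a square-integrable kernel $K$. Assume that each $a_\omega=K(\omega,\cdot)$ is a nonzero element of $H$. For $b\in H$, the solutions of $Tx\le b$ (almost everywhere) are the almost common points of the half-spaces

$$Q_\omega=\{x\in H;\ \langle a_\omega,x\rangle\le b(\omega)\}.$$

This is the counterpart for inequalities of the problem in [7, Section 3.2]. The example in (D1) shows that the EPM for half-spaces need not converge strongly. Images and local averages of the iterates are nevertheless under uniform control.

**Corollary.** *Suppose that $Tx\le b$ has a solution, and let $R$ be the distance from $x^0$ to the solution set. The EPM sequence converges weakly to a solution. Moreover:*

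(a) *The sequence $\{Tx^k\}$ has at most $8R^2\|K\|_{L^2}^2/\varepsilon^2$ $\varepsilon$-jumps in norm;*

(b) *For each measurable $E\subseteq[0,1]$ with $\mu(E)>0$, the mean values of $x^k$ over $E$ have at most $8R^2/(\mu(E)\varepsilon^2)$ $\varepsilon$-jumps.*

**Proof.** For each $x$, the distance $d(x,Q_\omega)=\max\{0,\langle a_\omega,x\rangle-b(\omega)\}/\|a_\omega\|$ is measurable in $\omega$. So $Q$ is measurable. Any solution is a constant selector. Hence $2F$ is the mean squared distance up to a constant, and $Fix(\mathbf P)$ is the solution set.

Apply Theorem 2.2 and (8). For (a) take $S=T$, whose Hilbert–Schmidt norm is $\|K\|_{L^2}$. For (b) take the averaging functional over $E$, whose norm is $\mu(E)^{-1/2}$. $\square$

**3.3** *Convex programming.* Let $f:\mathbf R^n\to\mathbf R$ be convex and continuously differentiable. Let $X\subset\mathbf R^n$ be compact and convex with nonempty interior. Take $\Omega=X$ with normalized Lebesgue measure, and put

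$$Q_y=\{x\in X;\ \langle x-y,\nabla f(y)\rangle\le0\},\qquad y\in X .$$

By [7, Section 3.3], this mapping is measurable and its almost common points are exactly the minimizers of $f$ over $X$.

**Corollary.** *For every $x^0\in X$, the EPM sequence of this family converges to a minimizer of $f$ over $X$, and its number of $\varepsilon$-jumps in norm is at most*

$$\frac{2n\,(\operatorname{diam}X)^2}{\varepsilon^2}.$$

**Proof.** A minimizer exists and is a constant selector. As in Section 3.2, $Fix(\mathbf P)$ is the set of almost common points. All the iterates lie in $X$, so $D\le\operatorname{diam}X$. Apply Theorem 2.2 and (8) with $S=I$, for which $\|S\|_{HS}^2=n$. $\square$

More generally, Lemma 2.5 bounds the number of $\varepsilon$-jumps of any self-contracted sequence of diameter $D$ in $\mathbf R^n$ by $2nD^2/\varepsilon^2$. This includes the bounded proximal-gradient and alternating projection sequences treated in [5]. The length estimate of [10] gives $C_nD/\varepsilon$ instead. That estimate is the better one when $n$ is fixed and $\varepsilon\to0$, while ours is better whenever $\varepsilon/D>2n/C_n$.
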